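# Optimal Scheduling Against Recoverability Collapse: Capacity, Critical Exponents and Lifetime of the Deadline-Feedback Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of the collapse of a deadline-feedback loop is due to the feedback, and how much to the order of service? We answer this for van Rooyen's model. An M/M/1 queue has exogenous load $\ell<1$ and deadline $\theta$, and each job that misses its deadline stays in the queue and instantly spawns a Poisson($\alpha$) number of new jobs. Among all schedulers that know neither service times nor the future, serving the oldest unexpired job first stochastically minimizes both the missed deadlines and the backlog, at all times simultaneously. We then determine what this optimum achieves, in terms of the margin $m=(1-\ell)\theta$. For $0<\alpha\le1$ and $\theta\to\infty$, the least margin that permits stability is asymptotic to $\min\{\ln\frac1{1-\alpha},\ln\theta\}$, uniformly in $\alpha$. The mean-field recovery boundary of first-come-first-served is $\alpha\theta$. At $\alpha=1$, some positive load can be stabilized if and only if $\theta>1/2$, and the number of misses in a busy episode has tail exponent $\frac12+m$. For $\alpha>1$ every scheduler collapses. The longest attainable lifetime is $e^{\theta V+o(\theta)}$ as $\theta\to\infty$, where $V(\alpha,\ell)$ is an explicit series.

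## I. Introduction: The Order of Service

**Problem statement.** Van Rooyen [1] studies a certification queue in which a job that misses its deadline fires uncertified, generates further jobs, and must still be served. His mean-field analysis assumes first-come-first-served (FCFS) service. It gives a cusp at $\alpha=1/(1+\theta)$, a collapsed state that sustains itself when $\ell\ge1-\alpha$, and no recovery by load reduction when $\alpha\ge1$. The remedies he derives are gating and reset.

The service order, however, is a design choice. An FCFS server in a collapsed loop spends all its time on jobs that have already fired. We ask how far these boundaries can be moved by any scheduler, with no added capacity, no gate and no job discarded.

**Answer and contribution.** We work with the stochastic model itself and use no mean-field closure. The results assume exponential service, instantaneous Poisson offspring, and schedulers that see neither service times nor the future.

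1. One rule, which we call *triage*, is optimal at all parameter values (Proposition 1). Its stability criterion therefore bounds every scheduler (Proposition 2).
2. For $\alpha\le1$ we give sufficient and necessary conditions for stability that match to leading order for long deadlines (Proposition 3).
3. At and just above $\alpha=1$, the optimal loop has critical exponents that vary continuously with the margin (Proposition 4).
4. For $\alpha>1$ we find the exact exponential rate, in $\theta$, of the longest attainable lifetime (Proposition 5).

**Table I.** The boundaries of [1] and their optimal counterparts, with $m=(1-\ell)\theta$.

| Regime | FCFS, mean field [1] | Best over all schedulers |
|---|---|---|
| Fixed $\alpha<1$ | Recovery needs $m>\alpha\theta$ | Threshold $m\to\ln\frac1{1-\alpha}$ as $\theta\to\infty$ |
| $\alpha=1$ | No recovery | Stable at some load iff $\theta>\frac12$; threshold $m\sim\ln\theta$ as $\theta\to\infty$ |
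| $\alpha>1$ | No recovery | Never stable; lifetime $e^{\theta V+o(\theta)}$ |
| Critical size tail | $s^{-1/2}$ per genealogy | $s^{-1/2-m+o(1)}$ per episode at $\alpha=1$ |

**Prior results.** Without feedback, the optimality of earliest-deadline rules is classical [2–4]. So are the M/M/1 queue with a fixed time limit [5] and the effect of service order on overload performance [6]. Those optimality theorems treat the input as given. Here the scheduler creates part of its own input, and postponing a miss may make its offspring coincide with later arrivals.

Retry storms are the standard example of metastable failure [7]. Alvaro et al. [8] compute recovery times in calibrated Markov models of them. Farahbakhsh et al. [9] identify scheduling as a cause and propose serving original requests before retries. We know of no earlier optimal scheduler, or matching converse, for the loop of [1].

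The exponents in Proposition 4 are those of critical branching with prevailing emigration [10, 11]. What is new is that they govern the optimally scheduled loop. Their proof uses the power test functions of Lamperti [12] and of Aspandiiarov, Iasnogorodski and Menshikov [13].

**The route followed here.** A counting inequality holds for every scheduler and is an equality for triage. We use it twice. First we index offspring numbers by firing order, as routing variables are indexed in Jackson-type networks [14], and restart the index at each busy episode. This proves optimality. Then we iterate the equality, which reduces collapse to a one-dimensional large-deviation problem. Section II fixes the model, Section III proves optimality, and Section IV states the three limits. The remaining proofs are in the appendices.

## II. Physical Framework

Time is measured in mean service times. We write $\ell\in(0,1)$ for the exogenous load, called $\ell_0$ in [1], and put
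$$\delta=1-\ell,\qquad m=\delta\theta .$$
Thus $m$ is the control parameter $\mathcal M\Delta t$ of [1], evaluated at the exogenous load.

**Definition 1 (The loop).** Exogenous jobs arrive as a Poisson process $A$ of rate $\ell$. Service opportunities, or *tokens*, form an independent Poisson process $S$ of rate 1. A token can remove one job.

A job is *live* from its birth until it is removed or reaches age $\theta$. At age $\theta$ it *fires*: it becomes *expired* and stays in the backlog. The $i$-th firing instantly creates $\xi_i$ live jobs. The *marks* $\xi_i$ are independent Poisson($\alpha$) variables, independent of $A$ and $S$. Simultaneous firings are processed one at a time.

The system starts empty. We write $Z(t)$ for the number of live jobs, $Q(t)$ for the whole backlog, and $F(t)$ for the number of firings so far.

This is the single-server, zero-latency model simulated in [1]. Each generation takes time $\theta$, so all counts at finite times have finite moments of every order. Almost surely, no token or exogenous arrival coincides with a deadline.

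**Definition 2 (Schedulers).** A *scheduler* decides which job, if any, each token removes, using the past and independent randomization. It is *stable* if the family $\{Q(t)\}_{t\ge0}$ is tight.

Since service is memoryless, this covers every preemptive or nonpreemptive discipline that does not know job sizes. It also covers $N$ servers of rate $1/N$ with arbitrary routing: label each token with a uniformly chosen server.

**Definition 3 (Triage).** *Triage* gives each token to the oldest live job, and to an expired job only when no job is live. An *episode* is a maximal interval on which $Z>0$ under triage. Its length is $T$, and its *storm size* $\Phi$ is the number of firings in it.

Each episode begins with one exogenous arrival. Episodes are independent and identically distributed, until one of them fails to end.

## III. Optimality of Triage: A Scheduler-Independent Constraint

Choose a time origin, and let $A$, $S$, $F$ and the marks refer to events after it. Put
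$$O(k)=\xi_1+\dots+\xi_k,\qquad X(u)=A(u-\theta)-S(u)\quad(u\ge\theta).$$

**Lemma 1 (Counting inequality).** *Under any scheduler and from any state,*
$$F(u)\ \ge\ X(u)+O\big(F(u-\theta)\big),\qquad u\ge\theta. \tag{1}$$
*If an exogenous job arrives at the origin, then*
$$F(u)\ \ge\ 1+X(u)+O\big(F(u-\theta)\big). \tag{2}$$
*If that arrival starts a triage episode, (2) is an equality at every firing time of the episode.*

*Proof.* The number of jobs born in $(0,u-\theta]$ is $A(u-\theta)+O(F(u-\theta))$. By time $u$ each of them has fired or been served, and at most $S(u)$ have been served. This gives (1). Including the job at the origin gives (2).

Within an episode every token removes a live job, and jobs leave the live set in order of birth. At a firing time $u$, a job born at $u-\theta$ has just left. So the $S(u)+F(u)$ jobs that have left are exactly those born by $u-\theta$. ∎

**Proposition 1 (Triage is optimal).** *For all $\alpha,\ell,\theta$, any scheduler $\pi$ can be coupled with triage so that, almost surely,*
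$$F^{\rm tri}(t)\le F^\pi(t)\quad\text{and}\quad Q^{\rm tri}(t)\le Q^\pi(t)\qquad\text{for all }t\ge0.$$

*Proof.* Run $\pi$, and build a triage copy on the same $A$ and $S$. Whenever the copy starts an episode, at time $\sigma$ say, give the $i$-th firing of that episode the mark of the $i$-th firing of $\pi$ after $\sigma$.

Take $\sigma$ as the origin. By Lemma 1 and induction over the firing times $u$ of the episode,
$$F^{\rm tri}(u)=1+X(u)+O\big(F^{\rm tri}(u-\theta)\big)\le1+X(u)+O\big(F^\pi(u-\theta)\big)\le F^\pi(u).$$
So the copy only ever needs marks that $\pi$ has already revealed. It is therefore adapted to the history of $\pi$, and the starting times of its episodes are stopping times. At such a time, the future increments of $A$ and $S$ and the unrevealed marks are independent of the past and have their original law. Hence the copy has the law of triage.

The copy never fires between episodes, so the inequality for $F$ holds at all times. During an episode the copy uses every token and has had no more births since $\sigma$ than $\pi$. Between episodes it has no births and uses every token while its backlog is positive. The inequality for $Q$ is therefore preserved as well. ∎

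The same proof applies to any offspring law and to time-dependent arrival and service rates. Triage thus remains optimal through load spikes and capacity drops.

**Proposition 2 (Stability criterion).** *If $\ell\,\mathbb E\Phi<1$, triage is stable and almost surely empties any finite initial backlog. If $\ell\,\mathbb E\Phi>1$, including the case $\mathbb E\Phi=\infty$, then $Q(t)\to\infty$ almost surely under every scheduler.*

An episode leaves $\Phi$ expired jobs behind, and the following gap supplies $1/\ell$ tokens on average. Appendix A gives the proof.

## IV. Closed-Loop Limits: Capacity, Criticality and Lifetime

### A. Capacity for $\alpha\le1$

**Proposition 3 (Capacity law).** *Let $0<\alpha\le1$.*

*(a) Triage is stable if*
$$\alpha<1-\ell e^{-m}. \tag{3}$$
*It is also stable if $\theta\ge1$ and $m>\ln(30\theta)$.*

*(b) No scheduler is stable if, for some integer $K>\theta$,*
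$$\ell^K>1-\alpha+\frac m{K-\theta}. \tag{4}$$

*(c) Put $\Lambda=\min\{\ln\frac1{1-\alpha},\ln\theta\}$. For each $\eta\in(0,1)$ there is $\theta_0$ such that the following holds for all $\theta\ge\theta_0$ and all $\alpha\in(0,1]$. Triage is stable if $m\ge(1+\eta)\Lambda$, and no scheduler is stable if $m\le(1-\eta)\Lambda$.*

The proof is in Appendix B. The recovery condition of [1] is $\alpha<1-\ell$, and (3) multiplies the load in it by $e^{-m}$. For fixed $\alpha<1$, the largest stabilizable load is
$$1-\frac{\ln\frac1{1-\alpha}+o(1)}\theta .$$
For long deadlines this exceeds even the FCFS collapse spinodal, which the fold equations of [1] place at $1-[\ln(\alpha\theta)+1+o(1)]/\theta$.

### B. The critical edge

**Proposition 4 (Continuously varying exponents).** *Fix $\ell$ and $\theta$.*

*(a) At $\alpha=1$, $\ \mathbb P(\Phi>s)=s^{-(1/2+m)+o(1)}$ as $s\to\infty$.*

*(b) As $\alpha\downarrow1$, $\ \mathbb P(\Phi=\infty)=(\alpha-1)^{1+2m+o(1)}$.*

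*Moreover, at $\alpha=1$ there exist a positive load and a stable scheduler for it if and only if $\theta>1/2$.*

The proof is in Appendix C. At $\alpha=1$, scheduling therefore offers a way out besides the gating and reset of [1], provided the deadline exceeds half a mean service time.

An ordinary critical branching process has exponents $1/2$ and $1$ in (a) and (b). Triage removes a net $m$ jobs per generation however large the storm is, and this shifts both exponents. Note that $\Phi$ counts a whole episode, whereas the cascades of [1] count single genealogies.

### C. Lifetime for $\alpha>1$

Define the lifetime as the last time the backlog is empty, $T_c=\sup\{t:Q(t)=0\}$. Put
$$w(p)=(e^p-1)(e^{-p}-\ell),\qquad p_0=\ln\frac1\ell,\qquad p_{k+1}=\ln\Big(1+\frac{p_k}\alpha\Big),$$
$$V(\alpha,\ell)=1-\ell+\sum_{k\ge1}w(p_k). \tag{5}$$
The terms are positive and decay geometrically, because $p_k\le p_0\alpha^{-k}$.

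**Proposition 5 (Optimal lifetime).** *Let $\alpha>1$. Under every scheduler, $Q(t)\to\infty$ almost surely. Now fix $\alpha$ and $\ell$ and let $\theta\to\infty$.*

*(a) For every $\eta>0$, uniformly over schedulers, $\mathbb P\big(T_c>e^{\theta(V+\eta)}\big)\to0$.*

*(b) Under triage, $\theta^{-1}\ln T_c\to V$ in probability.*

*For fixed $\ell$, $V=2(1-\ell)\ln\frac1{\alpha-1}+O(1)$ as $\alpha\downarrow1$, and $V\to1-\ell$ as $\alpha\to\infty$.*

The proof is in Appendix D. The term $1-\ell$ in (5) is the exponential cost of a first missed deadline. The $k$-th term of the series is the further cost of carrying the storm through its $k$-th generation.

## V. Illustrative Application: Pipelines and Fleets

Take the hysteresis parameters of the pipeline in [1], $(\alpha,\theta)=(0.5,8)$, with exponential service. The mean-field FCFS loop collapses at $\ell=0.724$ and recovers below $\ell=0.5$. By (3), triage is stable and recovers from any backlog for every $\ell\le0.923$. By (4) with $K=12$, no scheduler is stable for $\ell\ge0.957$.

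The converse bounds also apply to fleets. For $N$ servers of rate $\mu$, load $\ell$ per server and deadline $\Delta t$, set $\theta=N\mu\Delta t$. For fixed $\alpha>1$, no routing and scheduling rule achieves a lifetime above $\exp(N\mu\Delta t\,V+o(N))$, with probability tending to one. For example, $V(2,\frac12)\approx0.70$.

## VI. Conclusion: What Scheduling Can Recover

Scheduling can move the phase boundaries of [1] a long way, and triage moves them as far as possible. For $\alpha<1$, the margin needed for recovery falls from linear in the deadline to bounded. Beyond $\alpha=1$, scheduling can only postpone collapse, and (5) gives the best exponential rate.

**Practical consequence.** Excluding the FCFS fold with a gate $q$ requires $(1-q)\alpha<1/(1+\theta)$ [1]. Under triage, $(1-q)\alpha\le1$ already ensures that a shock leaving $z$ live jobs is cleared from the live set in mean time at most $z/(1-\ell)$; see (A2). This holds whatever the expired backlog, which itself drains under the conditions of Proposition 3(a). If $(1-q)\alpha>1$, no scheduler avoids runaway.

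**Open program.** We have not treated non-exponential service, known job sizes, or spawn latency. With latency, offspring can outlast an episode, and the restart in Proposition 1 fails. For fleets we prove only the converse bounds. We have also left open the equality case of Proposition 2 and a closed form for the capacity at finite $\theta$.

## Appendix A: Drift, Generations and the Stability Criterion

### 1. Drift

Start triage with $z$ live jobs. Up to the time $T$ at which the live set empties,
$$Z(t)=z+A(t)-S(t)+O(F(t))-F(t). \tag{A1}$$
Since $A(t)-S(t)\to-\infty$, an episode that never ends has $\Phi=\infty$.

Each mark is independent of the history before its firing. So $Z(t)+\delta t+(1-\alpha)F(t)$, stopped at $T$, is a martingale. For $\alpha\le1$, monotone convergence gives
$$\delta\,\mathbb ET+(1-\alpha)\,\mathbb EF(T)\le z. \tag{A2}$$

### 2. Generations

Let $Z_n=Z(n\theta\wedge T)$, and condition on the past at time $n\theta$, with $Z_n=z>0$. Let $A_n$ and $S_n$ count arrivals and tokens in the window $(n\theta,(n+1)\theta]$.

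The jobs that fire in this window are among the $z$ jobs live at its start, and these have priority over all later births. The number $f_n$ of firings is therefore determined by the past and the tokens, and
$$z-S_n\le f_n\le z .$$
Given the arrivals and tokens, the number $Y_n$ of offspring born in the window is Poisson($\alpha f_n$). Put
$$\Delta_n=A_n-S_n+Y_n-f_n .$$
Equation (A1) gives three facts:

- If $Z_{n+1}>0$, then $Z_{n+1}=z+\Delta_n$.
- If $Z_{n+1}=0$, then $|z+\Delta_n|\le A_n+S_n$.
- In both cases, $Z_{n+1}\ge z-S_n+Y_n-f_n$.

**Lemma 2 (Runaway).** *For $\alpha>1$ there is $L=L(\alpha)$ with the following property. From any state with $Z\ge2L\theta$, the episode ends with probability at most $e^{-\theta/\alpha}$. As $\alpha\downarrow1$, $L\asymp1/(\alpha-1)$.*

*Proof.* Let $\gamma=1-1/\alpha$ and $r=\alpha(1-e^{-\gamma})-\gamma$. Then $\alpha\gamma^2/2\le r\le\alpha\gamma^2$. Set $L=(e^{\gamma+r}-1)/r$, so that $\gamma L\ge\gamma^2/r\ge1/\alpha$ and $L$ has the stated order.

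Given the tokens, $\mathbb Ee^{-\gamma(Y_n-f_n)}=e^{-rf_n}\le e^{-r(z-S_n)}$. Hence, for $z\ge L\theta$,
$$\mathbb Ee^{-\gamma(Z_{n+1}-z)}\le\exp\{-rz+\theta(e^{\gamma+r}-1)\}\le1 .$$
So $e^{-\gamma Z_n}$ is a supermartingale until $Z_n<L\theta$. Starting from $2L\theta$ or more, that level is reached with probability at most $e^{-\gamma L\theta}$. ∎

An episode reaches $2L\theta$ live jobs with positive probability. Thus $\mathbb P(\Phi=\infty)>0$ whenever $\alpha>1$.

### 3. Proof of Proposition 2

Let $B_k$ be the backlog just before episode $k$, and let $I_k$ count the tokens in the gap after that episode. The $I_k$ are independent of the episodes and geometric, with mean $1/\ell$ and $\mathbb P(I_k\ge1)=1/(1+\ell)$. The backlog obeys Lindley's recursion
$$B_{k+1}=(B_k+\Phi_k-I_k)^+ . \tag{A3}$$

Suppose $\ell\,\mathbb E\Phi<1$. Then $\alpha\le1$ by Lemma 2, and $\mathbb ET<\infty$ by (A2). The recursion has negative drift, so it reaches 0 from any start, and its return time to 0 has finite mean. By Wald's identity, $Q$ is regenerative with finite mean cycle length. Each cycle contains an exponential gap, so $Q(t)$ converges in law and is tight. From an arbitrary finite state, (A2) shows that the live set first empties almost surely, after which (A3) applies.

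Suppose $\ell\,\mathbb E\Phi>1$. If some episode is infinite, its expired jobs accumulate without being served. Otherwise $B_k\to\infty$ by the strong law, and $Q\ge\min(B_k,B_{k+1})$ throughout episode $k$ and the following gap. In both cases $Q^{\rm tri}(t)\to\infty$. Proposition 1 extends this to every scheduler. ∎

## Appendix B: Proof of the Capacity Law

### 1. The open loop

Let $T_0$ and $\Phi_0$ refer to $\alpha=0$. We recall two facts about this classical queue [5]:
$$\mathbb P(\Phi_0>0)=\frac\delta{e^m-\ell},\qquad \mathbb E\Phi_0=e^{-m}. \tag{B1}$$

To derive them, let $v$ be the time needed to empty the live set if no more jobs arrive. It decreases at unit rate. At an arrival it jumps to $\min(v+E,\theta)$, where $E$ is a unit exponential, and the new job will fire exactly when $v+E>\theta$.

Without the truncation, $e^{\delta v}$ is a martingale with initial mean $1/\ell$. At an overshoot of $\theta$ its mean is $e^m/\ell$. Stopping at the first overshoot or at $v=0$ gives
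$$1/\ell=\mathbb P(\Phi_0>0)\,e^m/\ell+\mathbb P(\Phi_0=0).$$
Running to the end of the episode and subtracting the truncations gives
$$1=1/\ell-e^m(1/\ell-1)\,\mathbb E\Phi_0 .$$
These are the two identities (B1). Feedback plays no part before the first firing, so $\mathbb P(\Phi>0)=\mathbb P(\Phi_0>0)$ for every $\alpha$.

### 2. Part (a)

A job leaves the live set at the earlier of two times: its deadline, and the first token after both its birth and its predecessor's exit. By induction, inserting offspring cannot make an exogenous job leave earlier. So $T\ge T_0$ on the same $A$ and $S$.

Wald's identity applied to (A1) gives $\delta\,\mathbb ET_0+\mathbb E\Phi_0=1$. With (A2) and (B1),
$$(1-\alpha)\,\mathbb E\Phi\le1-\delta\,\mathbb ET_0=e^{-m}.$$
Condition (3) therefore implies $\ell\,\mathbb E\Phi<1$.

For the second condition, start from $z$ live jobs and follow $Z^2$. Arrivals and tokens give it drift $1+\ell-2\delta Z$. A firing changes it on average by
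$$-2(1-\alpha)Z+\alpha+(1-\alpha)^2\le1,$$
since $Z\ge1$ before a firing. Every fired job other than the initial $z$ has been live for time $\theta$, so $\theta F(t)\le\int_0^tZ+\theta z$. Stop at $t\wedge T$ and use $Z^2\ge0$ and $\mathbb ET\le z/\delta$. Letting $t\to\infty$ gives, for $m>1/2$,
$$(2m-1)\,\mathbb EF(T)\le z^2+2mz+2z/\delta . \tag{B2}$$

Now let $\theta\ge1$ and $m\ge1$, and apply (B2) just after the first firing of an episode. Whether a given job is the first to fire does not depend on arrivals after its birth. The live jobs just after it fires are those later arrivals and its offspring. Given $\Phi>0$, their number $z$ is therefore Poisson with mean $\ell\theta+\alpha\le2\theta$.

The right side of (B2) then has mean at most $6\theta^2+4\theta^2+4\theta^2$. Also $\mathbb P(\Phi>0)\le2\delta e^{-m}$ by (B1). Hence
$$\mathbb E\Phi\le2\delta e^{-m}\Big(1+\frac{14\theta^2}m\Big)\le30\,\theta e^{-m},$$
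which is less than 1 when $m>\ln(30\theta)$.

### 3. Part (b)

We may assume $\mathbb E\Phi<\infty$. Let $\varphi$ be piecewise linear, with $\varphi(0)=0$ and
$$\varphi(z)-\varphi(z-1)=\ell^{(K-z)^+}\quad\text{for integers }z\ge1 .$$
It is convex, with slope at most 1. Arrivals and tokens give $\varphi(Z)$ drift 0 when $1\le Z<K$, and drift $-\delta$ when $Z\ge K$. By Jensen's inequality, a firing lowers $\varphi(Z)$ by at most $1-\alpha$ on average.

Let $H$ be the time the episode spends with $Z\ge K$. Since $\varphi(Z)\le1+A(T)+O(\Phi)$, which is integrable, optional stopping gives
$$0\ge\ell^{K-1}-\delta\,\mathbb EH-(1-\alpha)\,\mathbb E\Phi .$$

Let $U(t)$ count the jobs live at time $t$ that go on to fire. Then $\int_0^TU(t)\,dt=\theta\Phi$. For $t<T$ we have $U(t)\ge Z(t)-[S(t+\theta)-S(t)]$, whose conditional mean is $Z(t)-\theta$. So $(K-\theta)\,\mathbb EH\le\theta\,\mathbb E\Phi$. Combining the two bounds,
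$$\ell\,\mathbb E\Phi\ \ge\ \frac{\ell^K}{1-\alpha+m/(K-\theta)} .$$
Proposition 2 completes the proof.

### 4. Part (c)

Let $m\ge(1+\eta)\Lambda$. If $\Lambda=\ln\frac1{1-\alpha}$, then (3) holds. Otherwise $m>\ln(30\theta)$ for large $\theta$. In both cases (a) applies.

Let $m\le(1-\eta)\Lambda$, and take $K=\lceil\theta+\theta/\ln\theta\rceil$. Since $\delta\le(\ln\theta)/\theta$, for large $\theta$ we have
$$\ell^K=e^{-m(1+o(1))}\ge e^{-(1-\eta/2)\Lambda},$$
uniformly in $\alpha$. Now use $1-\alpha\le e^{-\Lambda}$, $\ e^x-1\ge xe^{x/2}$ and $\Lambda\le\ln\theta$:
$$\ell^K-(1-\alpha)\ \ge\ \frac{\eta\Lambda}2\,\theta^{-1+\eta/4}\ >\ \frac{\Lambda\ln\theta}\theta\ \ge\ \frac m{K-\theta}.$$
This is (4). ∎

## Appendix C: Proof of the Critical Exponents

Write $\alpha=1+\varepsilon$ with $0\le\varepsilon\le1$. Constants may depend on $\ell$, $\theta$, the exponent $p$ below, and a fixed upper bound on $\varepsilon z$.

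### 1. A moment expansion

Split
$$\Delta_n=(A_n-S_n+\varepsilon f_n)+(Y_n-\alpha f_n).$$
When $\varepsilon z$ is bounded, the first term has bounded moments. The second is a conditionally centered Poisson variable. Therefore
$$-m\le\mathbb E\Delta_n\le-m+\varepsilon z,\qquad \mathbb E\Delta_n^2=z+O(1),\qquad \mathbb E|\Delta_n|^k=O(z^{k/2}).$$
For $p>1$ and all real $u$,
$$|1+u|^p=1+pu+\tfrac12p(p-1)u^2+O(|u|^3+|u|^{p+3}).$$
Hence, uniformly for $y\ge z\ge1$ and $\kappa\in[0,1]$,
$$\mathbb E|y+\kappa+\Delta_n|^p=y^p+py^{p-1}\Big[\kappa+\mathbb E\Delta_n+\frac{(p-1)z}{2y}+O(y^{-1/2})\Big]. \tag{C1}$$

### 2. Upper bounds

Take $1<p<1+2m$, and choose $\kappa\in(0,1]$ with $2\kappa+(p-1)/2<m$. Suppose $\varepsilon x\le\kappa$. By (C1), for a large constant $K$, the process
$$(Z_n+\kappa n+K)^p\,\mathbf 1\{Z_n>0\}$$
is a supermartingale until the first $n$ with $Z_n>0$ and $Z_n+\kappa n\ge x$. Such an $n$ exists with probability at most $(1+K)^px^{-p}$. If there is none, then
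$$\Phi\le\sum_nZ_n\le x(1+x/\kappa).$$
For the upper bound in (a), take $\varepsilon=0$ and $x$ a small multiple of $\sqrt s$. For the upper bound in (b), take $x=\kappa/\varepsilon$. Then let $p\uparrow1+2m$.

### 3. Lower bounds

Take $p>1+2m$, and let $x\to\infty$ with $\varepsilon x$ bounded. By Appendix A.2, $\mathbb EZ_{n+1}^p=\mathbb E|z+\Delta_n|^p+O(1)$. So (C1), with $y=z$ and $\kappa=0$, gives an integer $K$ such that
$$\mathbb EZ_{n+1}^p\ge z^p+1\qquad(K\le z\le x).$$
Truncating $Z_{n+1}$ at $2x$ lowers the left side by at most $\mathbb E[(2|\Delta_n|)^p;|\Delta_n|>x]$, which is $o(1)$.

Thus $\min(Z_n,2x)^p$ is a bounded submartingale with drift at least $1/2$ while $Z_n\in[K,x]$, and $Z_n$ leaves that interval almost surely. Starting from $2K$, optional stopping gives
$$(2K)^p\le K^p+(2x)^p\,\mathbb P(\text{exit above }x).$$
The event $Z_1=2K$ has probability bounded below: it suffices that the first window contain $2K$ arrivals, no token and no offspring. Hence
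$$\mathbb P\Big(\sup_nZ_n>x\Big)\ge c\,x^{-p}. \tag{C2}$$

For (b), take $x=2L\theta\asymp1/\varepsilon$ and apply Lemma 2.

For (a), let $\varepsilon=0$ and start from a generation of size $z>x$. While $Z_n\in[z/2,2z]$, its increments have conditional mean $O(1)$ and second moment $O(z)$. By Doob's $L^2$ inequality, for a small constant $c'$, the process stays in this interval for $J=\lfloor c'z\rfloor$ steps with probability at least $3/4$. By Markov's inequality, these $J$ windows contain at most $Jz/4$ tokens with probability tending to one.

Since $f_n\ge Z_n-S_n$, we get $\Phi\ge Jz/4$ with probability at least $1/2$. With (C2), this gives $\mathbb P(\Phi>s)\ge c''s^{-p/2}$. Let $p\downarrow1+2m$.

### 4. The threshold $\theta=1/2$

Let $\alpha=1$. If $\theta\le1/2$, then $m<1/2$ at every positive load, and (a) gives $\mathbb E\Phi=\infty$. If $\theta>1/2$, then (B2) with $z=1$ keeps $\mathbb E\Phi$ bounded as $\ell\to0$. Proposition 2 settles both cases. ∎

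## Appendix D: Large-Deviation Structure of the Optimal Lifetime

Almost sure collapse follows from Lemma 2 and Proposition 2. For the rest, fix $\alpha>1$ and $\ell$.

### 1. Chains

Put $h(p)=\ln(1+p/\alpha)$. Both $h$ and $w$ are concave. The function $w$ vanishes at $0$ and $p_0$, is positive between them, and satisfies $w'\le\delta$ on $[0,\infty)$. The process $X$ has independent increments on $[\theta,\infty)$, with
$$\mathbb Ee^{pX(\theta)}=e^{-\theta(1-e^{-p})},\qquad \mathbb Ee^{p[X(u+t)-X(u)]}=e^{-tw(p)}. \tag{D1}$$

Given integers $y_0,\dots,y_n$, define
$$G_{-1}=0,\qquad G_k=y_k+O(G_{k-1}),\qquad D_k=G_k-G_{k-1},$$
for as long as the $D_k$ are nonnegative. Then $D_0=y_0$. For $k\ge1$, $D_k$ equals $y_k-y_{k-1}$ plus the sum of $D_{k-1}$ marks that the recursion has not yet used. Since $\alpha(e^{h(p)}-1)=p$,
$$\mathbb E\big[e^{h(p)D_k}\,\big|\,D_0,\dots,D_{k-1}\big]=e^{h(p)(y_k-y_{k-1})+pD_{k-1}}. \tag{D2}$$

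### 2. Proof of (a): a path to collapse

Fix a large $n$. Define $d_n=n^2$ and, going backwards,
$$b_k=d_k+w'(p_k),\qquad d_{k-1}=h'(p_{k-1})\,b_k=\frac{b_k}{\alpha e^{p_k}}\qquad(1\le k\le n).$$

*All $d_k$ are positive.* We show by backward induction that
$$d_k(p_{k-1}-p_k)>w(p_k)\qquad(1\le k\le n). \tag{D3}$$
For $k=n$ this holds once $n^2>\delta/(\alpha-1)$, because $w(p_n)\le\delta p_n$ and $p_{n-1}\ge\alpha p_n$. If it holds at $k$, concavity of $w$ gives
$$b_k(p_{k-1}-p_k)>w(p_k)+w'(p_k)(p_{k-1}-p_k)\ge w(p_{k-1})\ge0 .$$
So $b_k$ and $d_{k-1}$ are positive. For $k\ge2$, concavity of $h$ gives $h'(p_{k-1})(p_{k-2}-p_{k-1})\ge p_{k-1}-p_k$, and (D3) follows at $k-1$.

Moreover $d_{k-1}\le(d_k+1)/\alpha$. So $d_0$ is bounded uniformly in $n$, and so is $g=(d_0+\ell)/\delta$.

*The cost of the path.* Take $u_k=(g+1+k)\theta$ and $y_k=X(u_k)$. Define a new law $\widetilde{\mathbb P}$ by tilting the conditional distribution of each $D_k$ by $e^{p_kD_k}$.

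Under $\widetilde{\mathbb P}$, the variable $D_0$ is a difference of Poisson variables with means $g\theta$ and $\ell(g+1)\theta$. Its mean is $d_0\theta$. For $k\ge1$, the variable $D_k$ has conditional mean $\alpha e^{p_k}D_{k-1}-\theta w'(p_k)$ and conditional variance $O(\theta+D_{k-1})$. By induction, $D_k/\theta\to d_k$ in probability for each $k\le n$.

By (D1) and (D2), the likelihood ratio telescopes. On the event that all $D_k\ge0$,
$$\frac{d\widetilde{\mathbb P}}{d\mathbb P}=\exp\Big\{p_nD_n+\theta\Big[\delta+\sum_{k=1}^nw(p_k)\Big]\Big\}.$$
Consequently, for large $\theta$,
$$\mathbb P\big(\text{all }D_k\ge0,\ D_n\ge(n^2-1)\theta\big)\ \ge\ \tfrac12\exp\{-\theta[V+p_n(n^2+1)]\}.$$

*From the path to runaway.* Inequality (1) and induction give $F(u_k)\ge G_k$, from any initial state. So on this event at least $(n^2-1)\theta$ firings occur within $\lceil g\rceil+n+1$ windows of length $\theta$. Choose $n$ so large that
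$$p_n(n^2+1)<\eta/2\qquad\text{and}\qquad n^2-1\ge2L(\lceil g\rceil+n+1).$$
One of the windows then contains at least $2L\theta$ firings. All those jobs were live at its start.

Divide time into blocks of $\lceil g\rceil+n+1$ windows. In each block, whatever the past, $Z$ reaches $2L\theta$ with probability at least $\frac12e^{-\theta(V+\eta/2)}$. With probability tending to one, this happens before time $e^{\theta(V+\eta)}$. By Lemma 2, that episode then never ends, again with probability tending to one.

This proves (a) for triage. In the coupling of Proposition 1 we have $T_c^\pi\le T_c^{\rm tri}$, which proves it for every scheduler.

### 3. No cheaper path exists

We claim that for each $\eta>0$ there is $R$ such that, for large $\theta$,
$$\mathbb P(\Phi>R\theta)\le e^{-\theta(V-\eta)}. \tag{D4}$$

By continuity, we can choose $n$ and $\hat p_0\in(0,p_0)$ so that, with $\hat p_{k+1}=h(\hat p_k)$,
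$$\hat V:=1-e^{-\hat p_0}+\sum_{k=1}^nw(\hat p_k)>V-\eta/2 .$$

Suppose $\Phi>R\theta$. Take a firing time at which $F>R\theta$, then the last firing time at least $\theta$ earlier, and so on. This produces times $\theta\le u_0<\dots<u_j$ with gaps at least $\theta$. By the equality in Lemma 1, the values $G_k=F(u_k)$ form an increasing chain with $y_k=1+X(u_k)$.

*Short chains, $j<n$.* By (D1), $e^{p_0X}$ is a martingale of mean at most 1. So $\sup X\le M\theta$ except with probability $\ell^{M\theta}$. By Chernoff's bound, $O(k)\le2\alpha k$ for all $k\ge M\theta$, except with probability $O(e^{-cM\theta})$. Choose $M$ so that both probabilities are $O(e^{-\theta V})$. Outside these events,
$$G_k\le1+M\theta+2\alpha\max(G_{k-1},\lceil M\theta\rceil).$$
This gives $G_j\le R\theta$ for a suitable $R=R(n,M)$, a contradiction.

*Long chains, $j\ge n$.* Keep only $u_0,\dots,u_n$. For deterministic $y$, Markov's inequality for $e^{\hat p_nD_n}$ and repeated use of (D2) give
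$$\mathbb P(D_0,\dots,D_n\ge0)\le\exp\sum_{k=0}^n\hat p_k(y_k-y_{k-1}),\qquad y_{-1}=0. \tag{D5}$$

Let $\theta\ge2$ and $v_k=\theta+\lfloor u_k-\theta\rfloor$. Then $v_0-\theta$ is a nonnegative integer, and the gaps $v_k-v_{k-1}$ are integers larger than $\theta-1$. Let $N_k$ count the jumps of $X$ in $(v_k,v_k+1]$. Given $X$ and $v$, each $y_k$ lies within $N_k$ of $1+X(v_k)$.

The marks are independent of $X$, so we may sum (D5) over the possible $v$ and $y$. Since the $\hat p_k$ decrease, the probability of a long chain is at most
$$\sum_v\mathbb E\Big[e^{\hat p_0}\prod_{k=0}^n(2N_k+1)e^{\hat p_0N_k}\ \exp\Big\{\hat p_0X(v_0)+\sum_{k=1}^n\hat p_k\big[X(v_k)-X(v_{k-1})\big]\Big\}\Big].$$
The $n+1$ unit intervals are disjoint. By independence of increments, they contribute a factor bounded independently of $\theta$ and $v$. By (D1), the sum is therefore at most
$$C\sum_v\exp\Big\{-\theta(1-e^{-\hat p_0})-(v_0-\theta)w(\hat p_0)-\sum_{k=1}^n(v_k-v_{k-1})w(\hat p_k)\Big\}.$$
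Every $w(\hat p_k)$ is positive, so these geometric sums converge, and the total is at most $C'e^{-\theta\hat V}$. This proves (D4).

### 4. Proof of (b)

Let $0<2\eta<V$ and $J=\lceil e^{\theta(V-2\eta)}\rceil$. By (D4), with probability tending to one, the first $J$ episodes all have $\Phi\le R\theta$, and hence all end. On that event, the sequence (A3) agrees up to step $J$ with the sequence $B'_k$ driven by $\Phi'=\Phi\,\mathbf 1\{\Phi\le R\theta\}$.

Since $B'_1=0$, the $B'_k$ are stochastically nondecreasing. Therefore
$$0\le\mathbb EB'_{k+1}-\mathbb EB'_k=\mathbb E\Phi'-\mathbb E\min(B'_k+\Phi'_k,I_k)\le\mathbb E\Phi'-\frac{\mathbb P(B'_k>0)}{1+\ell}.$$
By (B1), $\mathbb E\Phi'\le R\theta\,\delta/(e^m-\ell)\to0$. So, with probability tending to one, the backlog is empty just before episode $J$.

That episode is preceded by $J$ exponential gaps of mean $1/\ell$. Thus $T_c\ge J/2$ with probability tending to one. Together with (a), this proves (b).

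### 5. Limits of $V$

As $\alpha\to\infty$, the series in (5) is at most $\delta p_0/(\alpha-1)$, which tends to 0.

For $\alpha\downarrow1$, use $p_k=\alpha(e^{p_{k+1}}-1)$ to write
$$\frac1{p_{k+1}}-\frac\alpha{p_k}=\frac1{p_{k+1}}-\frac1{e^{p_{k+1}}-1}\in\big[c,\tfrac12\big],$$
where $c=c(\ell)>0$. Hence $p_k\le1/(ck)$, so $\sum_kp_k^2$ is bounded uniformly in $\alpha$. The same recursion gives $\lim_k(\alpha^kp_k)^{-1}\asymp1/(\alpha-1)$.

Summing $\ln\frac{p_k}{\alpha p_{k+1}}=\frac12p_{k+1}+O(p_{k+1}^2)$ over $k$ now yields
$$\sum_{k\ge1}p_k=2\ln\frac1{\alpha-1}+O(1).$$
Since $w(p)=\delta p+O(p^2)$, the stated expansion of $V$ follows. ∎
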